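# The Sharp Exponent of Closeness of Solutions for Singularly Perturbed Systems with Hyperbolic Boundary Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers fully coupled, Lipschitz singularly perturbed systems whose boundary layer is $C^1$ and has a hyperbolic chain recurrent set. The boundary layer may be multistable or chaotic, so the reduced average system is a differential inclusion. Over a finite time interval, the slow state of every solution that stays in the given compact domain is shown to be $\mathcal O(\varepsilon^\alpha)$ close to a solution of the inclusion, for every $\alpha<1/(2-e^{-d})$. Here $d$ is a dimension-like ratio of entropy to hyperbolicity rates. For each $d>0$, an example in this class shows that no exponent above $1/(2-e^{-d})$ is possible. Conversely, if the recurrent set is transitive, every solution of the inclusion in the interior of the domain is followed by a true solution with error $\mathcal O(\sqrt\varepsilon)$, and this order is optimal in the class.

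## I. Introduction

When the boundary layer of a singularly perturbed system has an exponentially stable equilibrium, the reduced system approximates the slow state with error $\mathcal O(\varepsilon)$ [1, Ch. 11]. When it has more complicated limit sets, the slow vector field must be averaged. Different fast solutions generally give different averages, and the reduced system becomes a differential inclusion. Convergence to such inclusions is known in great generality, but without an order of approximation; see Artstein and Vigodner [2] and Teel, Moreau and Nešić [3].

The size of the error is much less understood. Deghat, Ahmadizadeh, Nešić and Manzie [4] (see also [5]) obtained the order $\sqrt\varepsilon$ when the average is unique and is approached doubly exponentially fast. They left the set-valued case for future work. Grammel [6] obtained the order $\varepsilon^{1/3}$, in the Hausdorff sense, for fast inclusions that are independent of the slow state and satisfy a transitivity condition. For hyperbolic attractors, the large deviation theorem of Kifer [7] identifies the solutions of the inclusion as the slow paths of finite action, but at a fixed accuracy. The rates in [8] concern typical initial conditions. Brännström, De Simone and Gelfreich [9] realize slow paths assembled from finitely many families of fast periodic orbits in Hamiltonian systems.

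This paper determines the worst-case exponent in the set-valued problem for boundary layers with hyperbolic recurrence. It is

$$\alpha(d)=\frac{1}{2-e^{-d}},\tag{1}$$

with $d$ defined in (5) below. The exponent equals $1$ for equilibria and limit cycles, and it decreases to $1/2$ as $d\to\infty$. Thus the order $\sqrt\varepsilon$ sought in [4] holds in this class with no uniqueness assumption on the average, and it can always be improved. For the converse problem of following a prescribed reduced solution, with a transitive recurrent set, $\sqrt\varepsilon$ is the optimal order.

The usual proofs freeze the slow state on windows of fast length $N$. This costs $\varepsilon N$ for freezing and $1/N$ for restarting, and so cannot give more than $\sqrt\varepsilon$. We avoid restarting. A piece of fast orbit is carried from one window to the next and is kept short by erasing nearly closed loops. The exponent (1) comes from the length of orbit needed to guarantee a loop whose gap is small relative to its duration.

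Our entropy estimate for this length, and the matching construction, adapt ideas from priority encoding transmission [10], [11]. Shadowing with summable errors follows its use in ergodic optimization [12]. In that field, a different periodic approximation problem is treated in [13], and it is known that exact vector-valued correctors need not exist [14, Prop. 2.1]. The converse uses Burago's curve-cutting argument [15].

*Notation:*

- $\|z\|_A$ is the distance from $z$ to the set $A$, and $d_H$ is the Hausdorff distance.
- $|s|_N$ is the distance from $s\in\mathbb R$ to $N\mathbb Z$.
- $h(\Lambda)$ is the topological entropy of a flow on $\Lambda$, and $H$ is Shannon entropy. Logarithms are natural.
- $C$ and $c$ are positive constants that may change from line to line. They do not depend on $\varepsilon$, on the auxiliary parameter $\delta$, or on the solution considered.

## II. Preliminaries

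Consider the system

$$\dot x=f(x,z,\varepsilon),\qquad \varepsilon\dot z=g(x,z,\varepsilon)\tag{2}$$

on $X\times M$, where $X\subset\mathbb R^n$ is a closed ball and $M\subset\mathbb R^m$ is compact. In the fast time $\tau=t/\varepsilon$, the *boundary layer system* with frozen $x$ is

$$\frac{dz}{d\tau}=g(x,z,0).\tag{3}$$

Its flow is denoted by $\phi^x_\tau$. An *arc* $w$ is a solution of (3) on a compact interval, and $\ell(w)$ is its duration.

**Assumption 1 (Regularity).** The functions $f$ and $g$ are bounded and Lipschitz, with constant $L$, on $\mathbb R^n\times\mathbb R^m\times[0,\varepsilon_1]$. The derivative $\partial_zg(x,z,0)$ exists and is continuous in $(x,z)$.

Only values near $X\times M$ matter, so the global bounds can be arranged by a cutoff.

Let $\eta(x)$ be the *chain recurrent set* of (3) in $M$. That is, $z\in\eta(x)$ if for every $r>0$ one can go from $z$ back to $z$ along one or more arcs in $M$, each of duration at least $1$, with jumps of size at most $r$ before, between and after them.

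A compact invariant set $\Lambda$ is *locally maximal* if it is the largest invariant subset of some compact neighborhood $V$. It is *hyperbolic* with rates $\lambda_s,\lambda_u>0$ if it carries a continuous invariant splitting $\mathbb R^m=E^s\oplus\mathbb Rg\oplus E^u$ such that

$$\|D\phi^x_\tau|_{E^s}\|\le C_0e^{-\lambda_s\tau},\qquad \|D\phi^x_{-\tau}|_{E^u}\|\le C_0e^{-\lambda_u\tau},\qquad\tau\ge0.\tag{4}$$

**Assumption 2 (Hyperbolic recurrence).** For each $x\in X$, the set $\eta(x)$ is a nonempty finite disjoint union of locally maximal hyperbolic sets in the interior of $M$, called *pieces*. Each piece is an equilibrium or contains no equilibrium. The number $d\ge0$ is such that every piece $\Lambda$, with its own rates, satisfies

$$h(\Lambda)\Big(\frac1{\lambda_s}+\frac1{\lambda_u}\Big)\le d.\tag{5}$$

**Remark 1.** On a compact manifold, hyperbolic chain recurrence is equivalent to Axiom A without cycles [16]. It allows any finite number of attractors and saddle sets, but it excludes local bifurcations as $x$ varies. A finite $d$ always exists, since $h(\Lambda)\le mL$ and hyperbolicity rates persist under small perturbations. If all pieces are equilibria or periodic orbits, one can take $d=0$. For the chaotic pieces in Section IV, $d+1$ is the Hausdorff dimension.

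Define the nonempty compact convex set

$$F(x)=\Big\{\int f(x,z,0)\,\mu(dz):\ \mu\text{ is a }\phi^x\text{-invariant probability measure on }M\Big\}.\tag{6}$$

Extend $F$ to $\mathbb R^n$ by composing with the projection onto $X$. The *reduced system* is

$$\dot x_{av}\in F(x_{av}).\tag{7}$$

**Remark 2.** The condition used in [4, Theorem 1(ii)] implies that $\int_{\tau'}^{\tau'+s}(f-f_{av})\,d\tau\to0$ as $s\to\infty$, along every boundary layer solution and for every $\tau'\ge0$. Subtracting two such limits and differentiating in $\tau'$ gives $f(x,z,0)=f_{av}(x)$ on $M$. Here $f$ may be any Lipschitz function.

The last assumption is used only for the converse result.

**Assumption 3 (Transitivity).** For each $x\in X$, the set $\eta(x)$ is a single piece and is the $\omega$-limit set of one of its points.

## III. Main result

Assumptions 1 and 2 hold throughout this section. We first state five lemmas, whose proofs are in the Appendix.

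**Lemma 1.** *Let $\bar x\in X$ and $r>0$. There are $a>0$ and $K$ with the following property. If $y$ is a Lipschitz curve in $M$, defined on any interval, with $\|y'-g(\bar x,y,0)\|\le a$, then the times at which $\|y\|_{\eta(\bar x)}\ge r$ can be covered by $K$ intervals of length $2$.*

Fix $\bar x\in X$ and a piece $\Lambda$ of $\eta(\bar x)$, with isolating neighborhood $V\subset M$. Let $\Lambda_x$ be the largest $\phi^x$-invariant subset of $V$.

A *path* is a right-continuous, piecewise Lipschitz curve $y$. Its *defect* relative to $x$ is the measure $\Delta$ with density $\|y'-g(x,y,0)\|$ and, at each jump, an atom equal to the size of the jump. For a path on a bounded interval, put

$$J_x(y)=\int f(x,y(\tau),0)\,d\tau .$$

**Lemma 2 (Shadowing).** *Let $0<\lambda_s'<\lambda_s$ and $0<\lambda_u'<\lambda_u$. There are $\rho,c,C>0$ and a neighborhood $U$ of $\bar x$ in $X$ such that the following hold for $x\in U$.*

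*(a) Let $y$ be a path on $\mathbb R$ with $\|y(\tau)\|_\Lambda\le\rho$ and $\Delta([\tau,\tau+1])\le\rho$ for all $\tau$. There are a solution $w$ of (3) in $\Lambda_x$ and an increasing piecewise linear homeomorphism $\theta$ of $\mathbb R$, with right derivative $\theta'$, such that*

$$\|w(\theta(\tau))-y(\tau)\|+|\theta'(\tau)-1|\le C\int e^{-c|\tau-\sigma|}\Delta(d\sigma).\tag{8}$$

*If $y$ is periodic, then some multiple of its period is a period of $w\circ\theta$ and of $\theta'$.*

*(b) Let $a,a'\ge0$. If two solutions in $\Lambda_x$ satisfy $\|w_1-w_2\|\le\rho$ on $[-a,a']$, then for some $|\sigma|\le1/2$,*

$$\|w_1(0)-w_2(\sigma)\|\le C\big(e^{-\lambda_s'a}+e^{-\lambda_u'a'}\big).$$

We record three consequences. First, $d_H(\Lambda_x,\Lambda)\to0$ as $x\to\bar x$. This follows from local maximality and from (a) applied to orbits in $\Lambda$.

Second, for a compact interval $I$, call $\hat w=w|_{\theta(I)}$ the *shadow* of $y|_I$. Integrating (8) gives

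$$\big|\ell(\hat w)-|I|\big|+\|J_x(\hat w)-J_x(y|_I)\|\le C\int e^{-c\,\mathrm{dist}(\sigma,I)}\Delta(d\sigma).\tag{9}$$

Third, a closed arc $\hat w$ in $M$ satisfies $J_x(\hat w)\in\ell(\hat w)F(x)$. If $y$ has period $S$, integrating (8) over a common period therefore gives

$$\mathrm{dist}\big(J_x(y|_{[0,S]}),\,SF(x)\big)\le C\,\Delta([0,S)).\tag{10}$$

The next lemma is the source of the exponent (1).

**Lemma 3 (Returns in words).** *Let $q\ge1$ be an integer, $\kappa>0$ and $1-q^{-1/\kappa}<\beta<1$. For all small $\delta>0$, every word of length at least $\delta^{-\beta}$ over $q$ letters has a subword of some length $j\ge1$ that occurs at two positions $i<i'$ with*

$$e^{-\kappa j}\le\delta\,(i'-i).$$

**Lemma 4 (Shortening).** *Let $1-e^{-d}<\beta<1$. There is a neighborhood $U$ of $\bar x$ such that the following holds for all small $\delta>0$, with $N=\delta^{-\beta}$. For $x\in U$ and every arc $w$ in $\Lambda_x$ with $\ell(w)\le3N$, there is an arc $\tilde w$ in $\Lambda_x$ with $\ell(\tilde w)\le\min\{N,\ell(w)\}$, ending within $C\delta N$ of the end of $w$, such that*

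$$\mathrm{dist}\Big(J_x(w)-J_x(\tilde w),\ \big(\ell(w)-\ell(\tilde w)\big)F(x)\Big)\le C\delta N.\tag{11}$$

Under Assumption 3 we also use the persistence theorem for locally maximal hyperbolic sets [17]. It states that, for $x$ near $\bar x$, the set $\Lambda_x$ is orbit equivalent to $\Lambda$ and hyperbolic, with uniform constants and a splitting continuous in $(x,z)$. Hence $\Lambda_x$ is transitive, and $\Lambda_x\subset\eta(x)$. Lemma 1, applied to a forward dense orbit of $\eta(x)$, gives the reverse inclusion. Thus $\eta$ is Hausdorff continuous on $X$, and its graph is a compact set with a continuous, uniformly hyperbolic splitting.

**Lemma 5 (Realization of averages).** *Suppose Assumption 3 holds.*

*(a) For every $\rho'>0$ there is $S$ such that, for all $x\in X$ and $z,z'\in\eta(x)$, some arc in $\eta(x)$ with duration in $[2,S]$ starts within $\rho'$ of $z$ and ends within $\rho'$ of $z'$.*

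*(b) There is $C$ such that, for all $x\in X$, $v\in F(x)$ and $N>0$, some arc $w$ in $\eta(x)$ of duration $N$ satisfies $\|J_x(w)-Nv\|\le C$.*

**Theorem 1 (Closeness of solutions).** *Under Assumptions 1 and 2, the map $F$ is Lipschitz. Let $T>0$.*

*(i) For every $\alpha<\alpha(d)$ there are $C,\varepsilon^*>0$ with the following property. If $\varepsilon\le\varepsilon^*$ and a solution $(x,z)$ of (2) stays in $X\times M$ on $[0,T]$, then (7) has a solution with $x_{av}(0)=x(0)$ and*

$$\max_{t\in[0,T]}\|x(t)-x_{av}(t)\|\le C\varepsilon^{\alpha}.\tag{12}$$

*(ii) Suppose Assumption 3 also holds, and let $r>0$. There are $C,\varepsilon^*>0$ with the following property. If $\varepsilon\le\varepsilon^*$ and a solution $x_{av}:[0,T]\to X$ of (7) stays at distance at least $r$ from $\partial X$, then (2) has a solution in $X\times M$ with $x(0)=x_{av}(0)$ and*

$$\max_{t\in[0,T]}\|x(t)-x_{av}(t)\|\le C\sqrt\varepsilon.\tag{13}$$

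*Proof.* We may assume $\alpha=1/(1+\beta)$ with $1-e^{-d}<\beta<1$.

For each $\bar x\in X$, choose $\rho$ and a relatively open $U$ that serve in Lemmas 2 and 4 for all pieces of $\eta(\bar x)$. Take $\rho$ so small that the closed $\rho$-neighborhoods of the pieces are disjoint and lie in the corresponding sets $V$. Let $a$ be given by Lemma 1 for the radius $\rho/8$. Shrink $U$ so that $L\,\mathrm{diam}\,U\le\min\{a/2,\rho\}$ and $d_H(\Lambda_x,\Lambda)\le\rho/8$ for all $x\in U$ and all pieces.

Let $x,x'\in U$, and let $\mu$ be an ergodic measure of $\phi^{x'}$ on $M$. By Lemma 1, $\mu$ is supported in one of the sets $\Lambda_{x'}$. A $\mu$-generic orbit has defect density at most $L\|x-x'\|$ relative to $x$. The limit points of the time averages of $f(x,\cdot,0)$ along its shadow belong to $F(x)$. By (9), they are within $C\|x-x'\|$ of $\int f(x',z,0)\,d\mu$. Ergodic decomposition and convexity now show that $F$ is Lipschitz on $U$. Since $X$ is compact and convex, $F$ is Lipschitz.

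(i) Put $\delta=\varepsilon^\alpha$ and $N=\delta^{-\beta}$. Then $\varepsilon N=\delta$ and $\delta N\to0$, and $e^{-cN}\le\delta$ for small $\varepsilon$. Regard $x$ and $z$ as functions of $\tau\in[0,T/\varepsilon]$.

Cover $X$ by finitely many of the sets $U$. Since $f$ is bounded, $[0,T/\varepsilon]$ splits into a bounded number of intervals on each of which $x$ stays in one $U$. Apply Lemma 1 on each of them. After a bounded number of intervals of length $2$ are removed, there remain a bounded number of intervals $[\tau_0,\tau_*]$ on which $x\in U$ and $\|z\|_\Lambda\le\rho/8$ for a single piece $\Lambda$.

Fix such an interval, and let $\tau_k=\tau_0+kN$ and $x_k=x(\tau_k)$. We construct arcs $w_k$ in $\Lambda_{x_k}$, of durations $\ell_k\le N$, whose ends are at distances $r_k$ from $z(\tau_k)$ with

$$r_0\le\rho/4,\qquad r_k\le C\delta N\le\rho/4\quad(k\ge1).$$

Take for $w_0$ a single point of $\Lambda_{x_0}$ nearest to $z(\tau_0)$.

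Suppose that $w_k$ is given and $\tau_{k+2}\le\tau_*$. Form a path $y$ from three parts:

- before $\tau_k$, the backward extension of $w_k$, timed to end at $\tau_k$;
- on $[\tau_k,\tau_{k+2})$, the fast state $z$;
- afterwards, a solution in $\Lambda_{x_{k+1}}$ starting within $\rho/4$ of $z(\tau_{k+2})$.

Relative to $x_{k+1}$, the defect has density at most $C\delta$, an atom $r_k$ at $\tau_k$, and an atom at most $\rho/4$ at $\tau_{k+2}$. Let $\hat w$ be the shadow of $y|_{[\tau_k-\ell_k,\tau_{k+1}]}$. By (9), $\ell(\hat w)\le3N$. By (8), $\hat w$ ends within $C(\delta+e^{-cN})$ of $z(\tau_{k+1})$.

Let $w_{k+1}$ be the arc obtained from $\hat w$ by Lemma 4. Then $r_{k+1}\le C\delta N$, with $C$ independent of $k$. This completes the construction.

Put $\sigma_k=\tau_k-\ell_k$, so that $\sigma_{k+1}-\sigma_k=N+\ell_k-\ell_{k+1}\ge0$. By (9), (11) and the Lipschitz continuity of $f$, there is $v_k\in F(x_{k+1})$ such that

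$$\Big\|J_{x_k}(w_k)+\int_{\tau_k}^{\tau_{k+1}}\!f(x,z,\varepsilon)\,d\tau-J_{x_{k+1}}(w_{k+1})-(\sigma_{k+1}-\sigma_k)v_k\Big\|\le C(\delta N+r_k).\tag{14}$$

Set $v(\tau)=v_k$ on $[\sigma_k,\sigma_{k+1})$, and do this for each interval $[\tau_0,\tau_*]$. The remaining times in $[0,T/\varepsilon]$ have total length at most $CN$. At those times, let $v(\tau)$ be the element of least norm of $F(x(\tau))$.

Since $x$ moves by at most $C\delta$ in fast time $2N$, we have $\mathrm{dist}(v(\tau),F(x(\tau)))\le C\delta$ everywhere. The terms $J_{x_k}(w_k)$ in (14) telescope and have norm at most $CN$. Hence

$$\Big\|\int_0^\tau\big(f(x,z,\varepsilon)-v\big)\,d\sigma\Big\|\le C(N+\delta\tau),\qquad0\le\tau\le T/\varepsilon .$$

Return to slow time and put $\xi(t)=x(0)+\int_0^tv(s/\varepsilon)\,ds$. Then $\|x-\xi\|\le C(\varepsilon N+\delta)\le C\delta$, and so $\mathrm{dist}(\dot\xi,F(\xi))\le C\delta$.

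Filippov's theorem [18] states that, for a Lipschitz inclusion on $[0,T]$, a curve with velocity error at most $\epsilon'$ is within $C\epsilon'$ of a solution with the same initial value. This proves (12).

(ii) Extend $x_{av}$ to $[0,T']$, where $T'>T$ depends only on $T$, $r$ and the bound on $f$, keeping it at distance $r/2$ from $\partial X$. Put $u(\tau)=x_{av}(\varepsilon\tau)$ and $N=\varepsilon^{-1/2}$. Let $\rho'>0$ be a small constant, fixed below. Constants written $C'$ may depend on $\rho'$, while those written $C$ do not.

On the block $[iN,(i+1)N)$ of fast time, the mean of $\dot x_{av}$ is within $C\sqrt\varepsilon$ of a point of $F(u(iN))$. Realize this point by an arc from Lemma 5(b). Precede that arc by an arc from Lemma 5(a) connecting it to the previous block, and truncate the result to duration $N$. This gives a path $y$ with at most two jumps per block, each of size at most $2\rho'$.

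Each block contributes an error of at most $C'$ to the fast-time integral of $f$, and there are $\mathcal O(\varepsilon^{-1/2})$ blocks. Therefore

$$\Big\|u(\tau)-u(0)-\varepsilon\int_0^\tau f(u,y,0)\,d\sigma\Big\|\le C'\sqrt\varepsilon.\tag{15}$$

It remains to shadow $(u,y)$ by a solution of the coupled system. We use the sections $y_k+\Sigma_k$ and the maps (19) from the proof of Lemma 2. Here $y_k=y(kb)$ for $0\le k\le k_*$, the last index being taken in the last complete block, and $\Sigma_k$ is defined by the splitting of the frozen system of the current block. The step $b$, the radius $\rho_0$ and the constants can be chosen uniformly on the graph of $\eta$.

Let $\Delta_k$ be $\sqrt\varepsilon$ plus the sizes of the jumps of $y$ in $(kb,(k+1)b]$. Then $\Delta_k\le\sqrt\varepsilon+4\rho'$ and $\varepsilon\sum_k\Delta_k\le C\sqrt\varepsilon$.

Start (2) at $(u(kb)+\xi,\,y_k+p)$, where $p\in\Sigma_k$, $\|p\|\le\rho_0$ and $\xi$ is small. The fast state crosses the next section transversally after a fast time $b+\sigma_k$. (For an equilibrium piece, $\sigma_k=0$.) The crossing point $(u((k+1)b)+\xi',\,y_{k+1}+p')$ depends continuously on $(\xi,p)$. Comparison with the frozen flow by Gronwall's inequality gives

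$$\begin{aligned}p'&=(A_k^sp^s,A_k^up^u)+R_k, &\|R_k\|&\le\tfrac16\|p\|+C(\Delta_k+\|\xi\|),\\ \xi'&=\xi+\gamma_k+\varepsilon Q_k, &\|Q_k\|+|\sigma_k|&\le C(\|p\|+\Delta_k+\|\xi\|).\end{aligned}\tag{16}$$

Here $\gamma_k=\varepsilon\int_{kb}^{(k+1)b}f(u,y,0)\,d\tau-u((k+1)b)+u(kb)$. By (15), the partial sums of the $\gamma_k$ are at most $C'\sqrt\varepsilon$.

Define a continuous map $(\xi_k,p_k)_k\mapsto(\hat\xi_k,\hat p_k)_k$ on finite sequences as follows. Put $\hat\xi_k=\sum_{i<k}(\gamma_i+\varepsilon Q_i)$. Define $\hat p$ by the right-hand sides of (20), with the $R_k$ of (16), and put $\hat p_0^s=0$ and $\hat p_{k_*}^u=0$. For some $C_1$ independent of $\rho'$,

$$\|\hat p_k\|\le\tfrac12\max_{|i-k|\le1}\|p_i\|+C_1\max_{|i-k|\le1}(\Delta_i+\|\xi_i\|).$$

Let $\bar\Delta_k=\sum_i(2/3)^{|k-i|}\Delta_i$ and $\zeta_k=K\sqrt\varepsilon\,e^{K\varepsilon k}$, and consider the compact convex set

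$$\|\xi_k\|\le\zeta_k,\qquad\|p_k\|\le6C_1(\bar\Delta_k+\zeta_k),\qquad 0\le k\le k_*.$$

Fix $\rho'$ so small that, for any fixed $K$ and all small $\varepsilon$, (16) is valid on this set. Neighboring terms of $\bar\Delta_k$, and of $\zeta_k$, have ratio at most $3/2$. Hence the bound on $p$ is preserved. Moreover,

$$\|\hat\xi_k\|\le C'\sqrt\varepsilon+C'\varepsilon\sum_{i<k}\zeta_i\le C'\sqrt\varepsilon+C'\zeta_k/K,$$

with $C'$ independent of $K$. This is at most $\zeta_k$ if $K=2C'$.

Brouwer's theorem gives a fixed point, that is, a solution of (2) with $x(0)=u(0)$. It stays in $X\times M$ when $\rho_0$, $\rho'$ and $\varepsilon$ are small. Its $k$th crossing occurs at a slow time within $\varepsilon\sum_i|\sigma_i|\le C'\sqrt\varepsilon$ of $\varepsilon kb$, and there $\|x-u(kb)\|\le\zeta_k\le C'\sqrt\varepsilon$. Since $T'>T$ and the slow velocities are bounded, (13) follows. ∎

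**Remark 3.** Suppose that all solutions of (7) starting in $X$ satisfy $\|x_{av}(t)\|\le Ke^{-\lambda t}\|x_{av}(0)\|$ with $\lambda>0$. Choose $T$ with $Ke^{-\lambda T}\le1/2$ and iterate (12). Every solution of (2) that remains in $X\times M$ then satisfies

$$\|x(t)\|\le C2^{-t/T}\|x(0)\|+C\varepsilon^\alpha,\qquad t\ge0.$$

## IV. Examples

The examples in this section show that neither exponent in Theorem 1 can be increased. The first uses a periodic orbit on which the time can be read from the position. Its itinerary comes from the following converse of Lemma 3, which is proved in the Appendix.

**Lemma 6 (Clock sequences).** *Let $q\ge2$, $\kappa>0$ and $0<\beta<1-q^{-1/\kappa}$. There is $p$ such that, for arbitrarily small $\delta>0$, there exist $N\ge\delta^{-\beta}$ and an $N$-periodic sequence over $\{0,\dots,q-1\}$ with the following properties. No letter occurs more than $p$ times in a row. If a word of length $j\ge0$ occurs at positions $i$ and $i'$, then*

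$$\delta\,|i-i'|_N\le e^{-\kappa j}.$$

**Theorem 2 (Sharpness).**

*(i) For every $d>0$ there is a system satisfying Assumptions 1 and 2 with this $d$ for which the conclusion of Theorem 1(i) fails for every $\alpha>\alpha(d)$ and every $T>0$. In this system $n=1$, $g=g(z)$ is smooth, and $X\times M$ is forward invariant. If $d>1$, then $\eta$ can be taken to be a transitive hyperbolic attractor.*

*(ii) For every positive function $\omega(\varepsilon)=o(\sqrt\varepsilon)$ there is a system satisfying Assumptions 1–3 for which the conclusion of Theorem 1(ii), with $T=1$, fails when $\sqrt\varepsilon$ is replaced by $\omega(\varepsilon)$.*

*Proof.* (i) *The boundary layer.* If $d>1$, choose an integer $q\ge2$ and $\lambda_s\ge\log3$ with $d=1+(\log q)/\lambda_s$. On $\mathbb R/\mathbb Z\times\{y\in\mathbb C^q:\|y\|\le2\}$ consider

$$\Phi(\vartheta,y)=\big(q\vartheta,\ e^{-\lambda_s}y+\gamma(\vartheta)\big),\qquad\gamma(\vartheta)=q^{-1/2}\big(e^{2\pi\mathrm il\vartheta}\big)_{l=1}^q .$$

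The vectors $\gamma(\vartheta+i/q)$, $0\le i<q$, are orthonormal, so $\Phi$ embeds its domain in the interior. Its attractor $\Omega$ is a Smale–Williams solenoid with rates $\lambda_s$ and $\lambda_u=\log q$. Assign to $(\vartheta,y)$, with $0\le\vartheta<1$, the letter $\lfloor q\vartheta\rfloor$.

If $d\le1$, let $\Phi$ be Smale's diffeomorphism of the sphere whose recurrent set consists of a sink, a source and an affine horseshoe $\Omega$. Take $q=2$ strips, which give the letters, and rates $\lambda_s=\lambda_u=(2\log2)/d$.

In both cases the entropy is $\log q$. With $1/\kappa=1/\lambda_s+1/\lambda_u$, we have $q^{-1/\kappa}=e^{-d}$. Embed the unit-time suspension of $\Phi$ (near the attractor, in the first case) in some $\mathbb R^m$, and extend it by a strong normal contraction. This gives a smooth field $g$ and a compact trapping neighborhood $M$ satisfying Assumption 2.

*A clock orbit.* For $l\ge0$, the maps $\Phi^l$ and $\Phi^{-l}$ on $\Omega$ have Lipschitz constants at most $Ce^{\lambda_ul}$ and $Ce^{\lambda_sl}$. For the solenoid, use the metric $K|d\vartheta|+\|dy\|$ with $K$ large, in which the local inverses of $\Phi$ are $e^{\lambda_s}$-Lipschitz.

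Fix $0<\beta<1-e^{-d}$; constants may now depend on $\beta$. A sequence from Lemma 6 is the itinerary of a periodic orbit $(o_i)$ in $\Omega$. Points of this orbit with different letters are at distance at least $c$. For the solenoid, this holds because the bound on runs keeps $q\vartheta$ away from the integers.

Consequently, if $\mathrm{dist}(o_i,o_{i'})<ce^{-\kappa j}$ with a smaller $c$, the letters at $i+l$ and $i'+l$ agree for all integers $l\in[-\kappa j/\lambda_s,\kappa j/\lambda_u]$. This interval has length $j$, so $\delta|i-i'|_N\le e^{-\kappa j}$. Take the largest such $j\ge0$, or use Lemma 6 with $j=0$ if there is none. We obtain $\mathrm{dist}(o_i,o_{i'})\ge c\delta|i-i'|_N$.

Let $w$ be the corresponding $N$-periodic solution of (3). Two points of $w$ at a small distance $\varrho$ can be flowed to points of the cross-section at distance at most $C\varrho$, in times that differ by at most $C\varrho$. Since also $\delta N\le C$, it follows that

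$$\|w(s)-w(s')\|\ge c\,\delta\,|s-s'|_N\qquad\text{for all }s,s'.\tag{17}$$

*A resonant slow field.* Let $W=w(\mathbb R)$, and define on $\mathbb R\times W$

$$a(x,w(s))=\delta\cos\Big(\frac{2\pi s}N-\frac x\delta\Big),\qquad u(x,w(s))=\frac{\delta N}{2\pi}\sin\Big(\frac{2\pi s}N-\frac x\delta\Big).$$

By (17), $a$ is Lipschitz in $(x,z)$ and each $u(x,\cdot)$ is Lipschitz, with constants independent of $\delta$. Extend them to all $z$ with the same constants and with $|a|\le\delta$. Put

$$\psi(x,z)=a(x,z)-K\|z\|_W .$$

Suppose $\|z\|_W=\|z-w(s)\|=\varrho$. For $\tau\in[0,1]$ we have $\|\phi_\tau z-w(s+\tau)\|\le e^L\varrho$ and $\|\phi_\tau z\|_W\ge e^{-L}\varrho$. Since $\frac d{ds}u(x,w(s))=a(x,w(s))$,

$$\int_0^1\psi(x,\phi_\tau z)\,d\tau\le u(x,\phi_1z)-u(x,z)+(C-Ke^{-L})\varrho .$$

Take $K=Ce^L$. Then $\int\psi(x,z)\,\mu(dz)\le0$ for every $x$ and every invariant probability measure $\mu$ on $M$.

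Now let $\beta_k\uparrow1-e^{-d}$, and let $\psi_k$ be the function constructed with $\beta_k$ and a parameter $\delta_k$. Let $\chi_k\ge0$ be Lipschitz, supported in $I_k=[2^{-k},2^{1-k}]$, and equal to a constant $c_k\in(0,1]$ on the middle half of $I_k$. Scale $\chi_k$ so that, whatever $\delta_k$ is, $\chi_k\psi_k$ has supremum norm and Lipschitz constant at most $2^{-k}$ near $[-2,2]\times M$. Then choose $\delta_k$ so small that $\delta_k^{1/k}\le2^{-k-2}c_k$. Set $X=[-2,2]$ and

$$f(x,z)=\min\{1,2-|x|\}+\sum_{k\ge1}\chi_k(x)\psi_k(x,z).$$

Then $F(x)\subset(-\infty,1]$ for every $x$.

Fix $k$, and write $\delta,N,w$ for the $k$th objects. Let $x_0$ be the left end of the middle half of $I_k$, and put

$$\varepsilon_k=\frac{2\pi\delta}{N(1+c_k\delta)},\qquad x(t)=x_0+(1+c_k\delta)t,\qquad z(t)=w\Big(\frac{Nx(t)}{2\pi\delta}\Big).$$

Along this curve $\psi_k=\delta$, so it solves (2) with $\varepsilon=\varepsilon_k$ for $0\le t\le2^{-k-2}$. Every reduced solution from $x_0$ satisfies $x_{av}(t)\le x_0+t$. Since $\varepsilon_k\le2\pi\delta^{1+\beta_k}$, at $t=2^{-k-2}$ we get

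$$x(t)-x_{av}(t)\ge2^{-k-2}c_k\delta\ge\delta^{1+1/k}\ge\Big(\frac{\varepsilon_k}{2\pi}\Big)^{(1+1/k)/(1+\beta_k)}.$$

The last exponent tends to $\alpha(d)$ and $\varepsilon_k\to0$, which proves (i).

(ii) Use a solenoid boundary layer from (i). Take two distinct periodic orbits $W_\pm$ and a smooth function $\varphi$ equal to $\pm1$ on $W_\pm$. Choose $\varepsilon_k\to0$ such that $2^{-k}/\sqrt{\varepsilon_k}\in2\pi\mathbb N$ and $2^{-k}\sqrt{\varepsilon_k}\ge k\,\omega(\varepsilon_k)$. Let

$$B(s)=\frac{\varepsilon_k}2\Big(1-\cos\frac{s-2^{-k}}{\sqrt{\varepsilon_k}}\Big)\quad\text{on }I_k,$$

and let $B=0$ outside $(0,1]$. Then $B'$ is Lipschitz. In a large ball $X\subset\mathbb R^2$, consider

$$\dot x_1=1,\qquad\dot x_2=B'(x_1)\varphi(z)-|\nabla\varphi(z)\cdot g(z)|,\qquad x(0)=0.$$

The measures on $W_\pm$ give the velocities $(1,\pm B'(x_1))$. Thus (7) has a solution with $\dot x_2=|B'(t)|$, whose second component increases by $2^{-k}\sqrt{\varepsilon_k}/\pi$ over $I_k$.

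For any solution of the full system with $\varepsilon=\varepsilon_k$, integration by parts shows that the increment of $x_2$ over $I_k$ is

$$\int_{I_k}\Big(-\frac{B(t)}{\varepsilon_k}\,\nabla\varphi\cdot g-|\nabla\varphi\cdot g|\Big)dt\le0 .$$

The error is therefore at least $2^{-k}\sqrt{\varepsilon_k}/(2\pi)\ge k\,\omega(\varepsilon_k)/(2\pi)$. ∎

## V. Conclusion

For Lipschitz singularly perturbed systems with hyperbolic boundary layer recurrence, the worst-case finite-time distance from a slow trajectory to the solutions of the reduced inclusion has the exponent $1/(2-e^{-d})$. Under transitivity, interior reduced solutions can be followed with the optimal error $\mathcal O(\sqrt\varepsilon)$. The lower bounds hold along sequences of $\varepsilon$, and in Theorem 2(i) the initial state depends on $\varepsilon$. We have not decided whether (12) holds at the endpoint $\alpha=\alpha(d)$, or whether smoother $f$ allows larger exponents.

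## VI. Appendix

### Proof of Lemma 1

Suppose the claim is false. Then there are curves $y_i$, with $a=1/i$, having more than $i$ times, pairwise at least $1$ apart, at which $\|y_i\|_{\eta(\bar x)}\ge r$. By compactness, along a subsequence there are two such times $s_i<t_i$ for which $y_i(s_i)$ and $y_i(t_i)$ tend to the same point $z\notin\eta(\bar x)$.

Cut $[s_i,t_i]$ into intervals with lengths in $[1,2]$. By the Arzelà–Ascoli theorem, the two ends of each resulting piece of $y_i$ are within $o(1)$ of the ends of an arc in $M$ with duration in $[1,2]$, uniformly over the pieces. Hence $z\in\eta(\bar x)$, a contradiction. □

### Proof of Lemma 2

Choose $b_0\ge1$ so that $C_0e^{-\lambda_sb}\le\frac14e^{-\lambda_s'b}$ and $C_0e^{-\lambda_ub}\le\frac14e^{-\lambda_u'b}$ for $b\ge b_0$. Take $b\in[b_0,2b_0]$, commensurable with the period if $y$ is periodic. Put $y_k=y(kb)$ and $\Delta_k=\Delta((kb,(k+1)b])$.

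Let $\Sigma_k=E^s\oplus E^u$ at a point of $\Lambda$ nearest to $y_k$, chosen periodically in the periodic case. Give $\Sigma_k$ the norm $\|p\|=\max\{\|p^s\|,\|p^u\|\}$. For $p\in\Sigma_k$ with $\|p\|\le\rho_0$, the implicit function theorem defines a small $\sigma_k(p)$ and $P_k(p)\in\Sigma_{k+1}$ by

$$\phi^x_{b+\sigma_k(p)}(y_k+p)=y_{k+1}+P_k(p).\tag{18}$$

If $\Lambda$ is an equilibrium, then $\Sigma_k=\mathbb R^m$ and we take $\sigma_k=0$. Gronwall's inequality gives $\|P_k(0)\|\le C\Delta_k$ and $|\sigma_k(p)|\le C(\|p\|+\Delta_k)$.

When $x=\bar x$ and $y$ is an orbit in $\Lambda$, the derivative $DP_k(0)$ is the block diagonal map $D\phi_b^{\bar x}|_{\Sigma_k}$. The splitting and the derivative of the flow are uniformly continuous. Therefore, for small $\rho_0$, $\rho$ and $U$,

$$P_k(p)=(A_k^sp^s,A_k^up^u)+R_k(p),\tag{19}$$

where

$$\|A_k^s\|\le\tfrac13e^{-\lambda_s'b},\qquad\|(A_k^u)^{-1}\|\le\tfrac13e^{-\lambda_u'b},\qquad\mathrm{Lip}\,R_k\le\tfrac16e^{-\lambda_s'b}.$$

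(a) The equations $p_{k+1}=P_k(p_k)$ are equivalent to

$$p_{k+1}^s=A_k^sp_k^s+R_k^s,\qquad p_k^u=(A_k^u)^{-1}(p_{k+1}^u-R_k^u),\tag{20}$$

with $R_k$ evaluated at $p_k$. The right-hand sides define a $\frac12$-contraction in the supremum norm. It preserves the ball of radius $\rho_0$ if $\rho$ is small. Its fixed point satisfies

$$\|p_k\|\le\tfrac12\max_{|i-k|\le1}\|p_i\|+C(\Delta_{k-1}+\Delta_k).$$

Iterating this inequality gives $\|p_k\|\le C\sum_i2^{-|k-i|}\Delta_i$.

Let $\theta$ be linear on each $[kb,(k+1)b]$, with increment $b+\sigma_k(p_k)$. By (18), there is a solution $w$ with $w(\theta(kb))=y_k+p_k$ for all $k$. Gronwall's inequality between the sampling times gives (8). In particular $w$ stays in $V$, and hence in $\Lambda_x$. Periodicity follows from the uniqueness of the fixed point.

(b) By local maximality, we may shrink $U$ so that $\Lambda_x$ lies within $\rho$ of $\Lambda$. Take $y=w_1$, so that $R_k(0)=0$. For $kb\in[-a,a']$, the solution $w_2$ meets the $k$th section at a time $kb+\mathcal O(\rho)$, at a point $y_k+p_k$ with $\|p_k\|\le\rho_0$. Consecutive points satisfy $p_{k+1}=P_k(p_k)$.

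By (19), $\|p_{k+1}^s\|\le e^{-\lambda_s'b}\|p_k\|$. If $\|p_k^u\|\ge\|p_k^s\|$, then also $\|p_{k+1}^u\|\ge e^{\lambda_u'b}\|p_k\|$, so the unstable component continues to dominate.

If it dominates at $k=0$, forward iteration gives $\|p_0\|\le Ce^{-\lambda_u'a'}$. Otherwise the stable component dominates at all $k\le0$ in the range, and $\|p_0\|\le Ce^{-\lambda_s'a}$. □

### Proof of Lemma 3

Since $\kappa\int_{1-\beta}^1da/a>\log q$, there are numbers $1-\beta<a_0<\dots<a_r<1$ with

$$\kappa\sum_{k=1}^r\frac{a_k-a_{k-1}}{a_k}>\log q.\tag{21}$$

Let $j_k=\lceil a_k\kappa^{-1}\log(1/\delta)\rceil$, and let $\ell_k$ be the least power of two that is at least $\delta^{a_k-1}$. For small $\delta$, the given word is longer than $\ell_0+j_r$.

Suppose the conclusion fails. Then any two occurrences of the same subword of length $j_k$ are at distance less than $e^{-\kappa j_k}/\delta\le\ell_k$.

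Choose a position $i$ uniformly in $\{0,\dots,\ell_0-1\}$. Let $Y_j$ be the subword of length $j$ starting at $i$, and let $Q_k=\lfloor i/\ell_k\rfloor$. Define

$$h_k=\frac{H(Y_{j_k}\mid Q_k)}{j_k}\in[0,\log q].$$

Given $Q_{k-1}$, the position is uniform in a block of length $\ell_{k-1}$. Reading this block cyclically gives a stationary process. For a stationary process, the entropy of $j$ consecutive letters divided by $j$ is nonincreasing in $j$.

For $j\le j_r$, the cyclic and actual words differ with probability at most $j_r/\ell_{k-1}=o(1)$. By Fano's inequality, their entropies differ by at most $\log2+o(j)$. Therefore

$$\frac{H(Y_{j_k}\mid Q_{k-1})}{j_k}\le h_{k-1}+o(1).\tag{22}$$

Next, $Q_k$ determines $Q_{k-1}$, and $Y_{j_k}$ leaves at most two possible values of $Q_k$. Hence

$$\begin{aligned}H(Y_{j_k}\mid Q_{k-1})-H(Y_{j_k}\mid Q_k)&=H(Q_k\mid Q_{k-1})-H(Q_k\mid Y_{j_k},Q_{k-1})\\&\ge\log(\ell_{k-1}/\ell_k)-\log2\\&=(a_k-a_{k-1})\log(1/\delta)+\mathcal O(1).\end{aligned}$$

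Dividing by $j_k$ and using (22), we obtain

$$h_k\le h_{k-1}-\kappa\,\frac{a_k-a_{k-1}}{a_k}+o(1),$$

uniformly in the word. By (21), $h_r<0$ for small $\delta$, which is impossible. □

### Proof of Lemma 4

By (5), we can choose $h'>h(\Lambda)$, the rates in Lemma 2 and a number $\beta'$ so that

$$1-e^{-h'/\lambda'}<\beta'<\beta,\qquad\frac1{\lambda'}=\frac1{\lambda_s'}+\frac1{\lambda_u'}.$$

By the definition of topological entropy, for some $B\ge2$ there is a family of $q\le e^{h'B}$ arcs of duration $B$ such that every arc of that duration in $\Lambda$ stays within $\rho/4$ of one of them. Shrink $U$ so that the same family serves for all $\Lambda_x$, with $\rho/2$ in place of $\rho/4$.

Let $w:[0,\ell]\to\Lambda_x$ be an arc with $N<\ell\le3N$. Code the successive blocks of duration $B$ in $[0,\ell-1]$ by this family. Apply Lemma 3 with $\kappa=\lambda'B$, with $\beta'$, and with $\delta/C$ in place of $\delta$. The coding word is long enough because $\beta'<\beta$. We obtain $j$ and $i<i'$ such that $Ce^{-\kappa j}\le\delta(i'-i)$ and

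$$\|w(iB+\tau)-w(i'B+\tau)\|\le\rho,\qquad0\le\tau\le jB.$$

Apply Lemma 2(b) with $a=\kappa j/\lambda_s'$ and $a'=\kappa j/\lambda_u'$, whose sum is $jB$. Put $s=iB+a$ and $s'=i'B+a+\sigma$. These times lie in $[0,\ell]$ and satisfy $s'-s\ge i'-i\ge1$. With $C$ chosen large enough,

$$\|w(s')-w(s)\|\le\delta(s'-s).\tag{23}$$

The right-hand side is at most $3\delta N$, which is small. By (10), applied to the periodic repetition of $w|_{[s,s')}$, the integral $J_x(w|_{[s,s']})$ is within $C\delta(s'-s)$ of $(s'-s)F(x)$.

Now delete $[s,s')$ from the complete orbit containing $w$. The resulting path has a single jump, bounded by (23). Replace $w$ by the shadow of its remaining part. By (8) and (9), this changes the end point, the duration and the integral of that part by at most $C\delta(s'-s)$. In particular, the new arc lies in $\Lambda_x$ and is shorter than $w$ by at least $(s'-s)/2\ge1/2$.

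Repeat until the duration is at most $N$. The deleted durations sum to at most $6N$, so all errors sum to at most $C\delta N$. Convexity of $F(x)$ gives (11). □

### Proof of Lemma 5

(a) By transitivity, $\eta(\bar x)$ contains an arc with two subarcs, separated by time at least $2$, each of which is $\rho'/3$-dense in $\eta(\bar x)$. By continuity of $\eta$ and of the flow, for $x$ near $\bar x$ there is an arc in $\eta(x)$ of the same duration having this property with $\rho'$. Compactness of $X$ gives a uniform $S$.

(b) Given $k$ arcs in $\eta(x)$, connect them using (a), extend the result at both ends by solutions, and take the shadow. Then lengthen or trim it. By (9), we obtain one arc whose duration is the sum of the given durations and whose integral is within $Ck$ of the sum of their integrals. By compactness, $C$ is uniform in $x$.

Let $D(N)$ be the minimum of $\|J_x(w)-Nv\|$ over arcs of duration $N$ in $\eta(x)$. The point $v$ is a convex combination of $n+1$ extreme points of $F(x)$. Each of these is the average for an ergodic measure, which is supported in $\eta(x)$. Gluing generic arcs of these measures in the corresponding proportions shows that $D(N)/N\to0$.

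The Hobby–Rice theorem [19] states that, for $n+1$ integrable functions on an interval, the interval can be cut into at most $n+2$ pieces, some of which together carry exactly half of each integral. Apply it to the constant $1$ and the components of $f$ along an optimal arc of duration $2N$. Gluing the selected pieces gives

$$D(N)\le\tfrac12D(2N)+C.$$

Thus $D(N)\le2^{-k}D(2^kN)+2C$. Letting $k\to\infty$ completes the proof. □

### Proof of Lemma 6

Put $d=(\log q)/\kappa$. Choose integers $1\le k_0<k_1$ and $p\ge3$ with

$$\log\frac{k_1}{k_0}<d\,\frac{p-2}{p+1},\qquad\frac{k_1-k_0}{k_1+2}>\beta.\tag{24}$$

This is possible because $\beta<1-e^{-d}$. Let $P=k_1!$, and let $b$ be a large multiple of $P$. Constants below do not depend on $b$.

*Packets.* Let $G(c)$ be the reflected binary Gray code of a counter $c\in\mathbb Z/2^{(k_1-k_0)b}$. The strings $G(c)$ and $G(c+1)$ differ in one bit. Any number of leading bits of $G(c)$ determine the same number of leading bits of $c$.

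Starting from the most significant bit, split $G(c)$ into groups of $b$ bits, labeled $k=k_0+1,\dots,k_1$. Cut group $k$ into $k$ equal pieces. For $\nu\in\mathbb Z$, let packet $\nu$ record $\nu\bmod2P$ and, for each $k$, piece number $\nu\bmod k$ of group $k$ of $G(\lfloor\nu/P\rfloor)$. Since $\sum_{k_0<k\le k_1}1/k\le\log(k_1/k_0)$, there are at most $2P\,2^{b\log(k_1/k_0)}$ possible packets.

*Codewords.* A codeword consists of the marker $0^p$ followed by $\lceil b\log2/(\kappa(p+1))\rceil$ blocks of the form $1\,0\,y\,1$, where each $y$ is an arbitrary word of length $p-2$. Its length $\ell$ satisfies $\kappa\ell=b\log2+\mathcal O(1)$.

There are at least $2^{bd(p-2)/(p+1)}$ codewords. By (24), packets can be assigned distinct codewords when $b$ is large. Concatenate the codewords of the packets in order. The resulting sequence has period

$$N=\ell P\,2^{(k_1-k_0)b}.$$

Its runs have length at most $p$, and $0^p$ occurs only at the start of a codeword.

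*Decoding.* Suppose a word of length $j$ occurs at $i$ and $i'$. We claim that

$$e^{\kappa j}|i-i'|_N\le C\ell\,2^{(k_1+2)b}.\tag{25}$$

Put $k=\lfloor j/\ell\rfloor-1$. If $k\le k_1$, then $e^{\kappa j}\le C2^{(k+2)b}$. For $k\le k_0$, (25) follows from $|i-i'|_N\le N$.

Let $k>k_0$, and put $k'=\min\{k,k_1\}$. Starting at its first marker, the word contains $k'$ complete packets. Together they display every piece of the groups $k_0+1,\dots,k'$. If the first packet has counter $c$, then all of them have counter $c$ or $c+1$.

Read each piece from the first packet that contains it. Because only one bit changes, the result is the string of the leading $(k'-k_0)b$ bits of $G(c)$ or of $G(c+1)$. The word therefore confines $c$ to a cyclic interval of $2^{(k_1-k')b}+1$ values.

If $k<k_1$, this gives $|i-i'|_N\le C\ell\,2^{(k_1-k)b}$, and (25) follows. If $k\ge k_1$, two consecutive values of $c$ remain. The recorded residue $\nu\bmod2P$ determines both the parity of $c$ and the position of the packet, so $|i-i'|_N=0$. This proves (25).

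Let $1/\delta$ be the right-hand side of (25). As $b\to\infty$, we have $\delta\to0$ and

$$\frac{\log N}{\log(1/\delta)}\to\frac{k_1-k_0}{k_1+2}>\beta .\qquad\square$$

## References

[1] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[2] Z. Artstein and A. Vigodner, "Singularly perturbed ordinary differential equations with dynamic limits," *Proc. Roy. Soc. Edinburgh A*, vol. 126, 1996.

[3] A. R. Teel, L. Moreau and D. Nešić, "A unified framework for input-to-state stability in systems with two time scales," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[4] M. Deghat, S. Ahmadizadeh, D. Nešić and C. Manzie, "Closeness of solutions for singularly perturbed systems via averaging," *Proc. IEEE Conf. Decision and Control*, 2018.

[5] M. Deghat, S. Ahmadizadeh, D. Nešić and C. Manzie, "Practical exponential stability and closeness of solutions for singularly perturbed systems via averaging," *Automatica*, 2021.

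[6] G. Grammel, "Averaging of multivalued differential equations," *Int. J. Math. Math. Sci.*, no. 25, pp. 1615–1622, 2003.

[7] Y. Kifer, "Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging," *Mem. Amer. Math. Soc.*, 2009; arXiv:0710.2405.

[8] A. Korepanov, Z. Kosloff and I. Melbourne, "Averaging and rates of averaging for uniform families of deterministic fast-slow skew product systems," arXiv:1509.06772.

[9] N. Brännström, E. De Simone and V. Gelfreich, "Geometric shadowing in slow-fast Hamiltonian systems," arXiv:0905.3087.

[10] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[11] J. Jiang, N. Marukala and T. Liu, "Symmetrical multilevel diversity coding and subset entropy inequalities," arXiv:1111.0689.

[12] X. Su and P. Thieullen, "Lipschitz sub-actions for locally maximal hyperbolic sets of a $C^1$ flow," arXiv:2205.10135.

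[13] X. Bressaud and A. Quas, "Rate of approximation of minimizing measures," *Nonlinearity*, vol. 20, 2007.

[14] J. Bochi, "Ergodic optimization of Birkhoff averages and Lyapunov exponents," arXiv:1712.01612.

[15] D. Burago, "Periodic metrics," *Adv. Soviet Math.*, vol. 9, 1992.

[16] J. E. Franke and J. F. Selgrade, "Hyperbolicity and chain recurrence," *J. Differential Equations*, vol. 26, 1977.

[17] T. Fisher and B. Hasselblatt, *Hyperbolic Flows*. European Mathematical Society, 2019.

[18] A. F. Filippov, "Classical solutions of differential equations with multi-valued right-hand side," *SIAM J. Control*, vol. 5, 1967.

[19] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.
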